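\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\proj}{Proj}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\mbx}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Guarding a Compact Planar Target from a Faster Attacker:\\ The Exact Critical Capture Radius}}
\author{Claude}
\date{Autonomous unpublished manuscript}

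\begin{document}
\maketitle

\begin{abstract}
This paper studies the target defense game in which one attacker is faster than one defender, and the defender has a positive capture radius. Both players have simple motion in $\bR^n$, $n\ge2$. For every such speed ratio and every compact target contained in a plane, convex or not, we determine the smallest capture radius with which the target can be guarded forever. Below this radius the attacker wins from every initial state in which she is not already captured. At or above it the defender wins whenever the attacker starts sufficiently far away. The critical radius is obtained by maximizing, over planar convex sets, the ratio of a mixed area to a perimeter. The perimeter is that of the convex hull of the attacker's winning set in the classical game with the reciprocal speed ratio, so the games against a faster and a slower attacker are dual to each other. We construct winning strategies for both players, reduce the computation to convex programming, and obtain the values of two Games of Degree for a distant attacker, one of them for $n=2$ only. For compact targets that do not lie in a plane, we locate the threshold within a factor of $1.82$ in every dimension, and exactly for balls and hemispheres.
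\end{abstract}

\section{Introduction}

Protecting a region from an intruder is one of the basic problems of differential game theory, with applications that range from missile defense to the interception of drones. Isaacs \cite{isaacs} treated it geometrically, by comparing the target with the set of points that the attacker can reach first. That method presupposes a defender who is at least as fast as the attacker. A slower defender cannot force capture. He can win only by blocking every approach for all time, against an attacker who is free to circle him and try again from another side.

The game with a slower attacker is well understood. In \cite{lee}, Lee and Bakolas replace a collection of solutions for particular shapes by a single barrier function, valid for every closed convex target in $\bR^n$. In \cite{fuhji}, Fu and Liu verify the geometric solution for several faster defenders and a convex target, and in \cite{yan}, Yan \textit{et al.} treat heterogeneous teams with capture radii. In \cite{dorothy}, Dorothy \textit{et al.} show that a faster pursuer can confine capture to any neighborhood of the initial Apollonius disk.

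Results for a faster attacker concern particular configurations. The classical ones are Isaacs' deadline and channel patrol games \cite{isaacs} and the passage between two pursuers solved by Hagedorn and Breakwell \cite{hagedorn}. Two papers are closest to the present one. In \cite{kraska}, Kraska and Rzymowski find the maximal length of a line segment in the plane that one slower defender can guard. In \cite{fuslow}, Fu and Liu show that a slower defender can protect a small target permanently by rotating around it, and they construct a barrier for that situation. Recently, Israeli \textit{et al.} \cite{israeli} have computed flyby distances numerically for a point target and aerodynamic vehicles. Other models confine the defenders to the perimeter \cite{otte} or make them follow a patrol known to the intruder \cite{washburn}.

To our knowledge, the first question that a shape-independent theory such as \cite{lee} must answer for a faster attacker has remained open: \emph{which targets can be guarded at all?} We answer it for every compact target $\Omega$ that lies in a plane. The players may move in a space of any dimension $n\ge 2$, so a ground area under aerial attack is included. Let $\nu<1$ be the ratio of the defender's speed to the attacker's. We prove that $\Omega$ can be guarded against a distant attacker if and only if the capture radius is at least
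\begin{equation}\label{eq:intro}
 r^\star(\Omega)=(1-\nu^2)\max_{L}\frac{2\,V(\conv\Omega,L)}{\per(\conv\cW(L))}.
\end{equation}
Here $L$ ranges over compact convex planar sets other than $\{0\}$, and $V$ is the mixed area. The set $\cW(L)$ is the region enclosed by the projected barrier of \cite{lee} for the target $L$, a defender at the origin, and a \emph{slower} attacker with speed ratio $\nu$. One consequence is that finitely many points in a plane are exactly as hard to guard as their whole convex hull.

The proof has three parts. First, the center of the Apollonius circle is used as a coordinate, which turns the moving capture ball into a fixed obstacle. Second, we show that below $r^\star$ the attacker wins by circling the defender until the target lies straight behind her, as seen from him. Motion along the capture circle is familiar from \cite{isaacs,hagedorn}, and our estimate uses the classical device of convexifying a curve by sorting its tangent directions. Third, conic duality shows that there is no other obstruction to defense. That part starts from the standard idea of following the attacker's projection onto a convex set. We do not determine the winner when the capture radius is at least $r^\star$ and the attacker starts nearby, and for general non-planar targets we obtain bounds only.

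Section~\ref{sec:form} sets up the game. Section~\ref{sec:kind} proves \eqref{eq:intro} and derives its consequences. Section~\ref{sec:degree} treats the Games of Degree, Section~\ref{sec:num} evaluates the formulas on several targets, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}

\subsection{Notation}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\bS^{n-1}$ for the unit sphere, $\angle(u,v)$ for the angle between unit vectors, and $s_+:=\max\{s,0\}$. The plane $\bR^2$ is identified with the span of the first two coordinate axes of $\bR^n$. In this plane, $\bD$ is the closed unit disk, $e(\phi):=(\cos\phi,\sin\phi)$, and $J$ is the counterclockwise rotation by $\pi/2$. A compact set $K$ has support function $h_K(u):=\max_{z\in K}\ip zu$, and $\rad K$ is the radius of the smallest ball containing it. If $K$ is convex, $\proj_K$ is the nearest-point map.

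We use the following standard facts \cite{schneider}. The perimeter of a compact convex set $L\subset\bR^2$ is $\per L=\int_0^{2\pi}h_L(e(\phi))\,d\phi$. For compact $\Omega\subset\bR^2$, let
\[
 M(\Omega,L):=\operatorname{area}(\conv\Omega+L)-\operatorname{area}(\conv\Omega)-\operatorname{area}(L)=2V(\conv\Omega,L).
\]
On convex sets $M$ is symmetric, nonnegative, and continuous in the Hausdorff metric. In each argument it is monotone, translation invariant, and linear under Minkowski combinations. Moreover $M(\bD,L)=\per L$. If $L$ is a convex polygon with edge lengths $\mu_j$ and outer unit normals $n_j$, then
\begin{equation}\label{eq:mixed}
 M(\Omega,L)=\sum\nolimits_j\mu_j\,h_\Omega(n_j).
\end{equation}
A segment counts as a polygon with two edges.

\subsection{Target Defense Game with a Faster Attacker}

A defender $P$ and an attacker $E$ move in $\bR^n$, $n\ge2$, from the initial state $\mbx_0=(x_P^0,x_E^0)$. Their paths are Lipschitz and satisfy
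\begin{equation}\label{eq:motion}
 \|\dot x_P\|\le\nu,\qquad\|\dot x_E\|\le1
\end{equation}
almost everywhere, where $0<\nu<1$. In the notation of \cite{lee}, the speed ratio is $\gamma=1/\nu>1$. The target $\Omega\subset\bR^n$ is a compact set with at least two points, and it does not obstruct $P$. Given a capture radius $r>0$, $E$ wins a play if there is a time $t_f$ such that
\[
 x_E(t_f)\in\Omega\qquad\text{and}\qquad\|x_E(t)-x_P(t)\|>r\quad\text{for all }t\in[0,t_f].
\]
Otherwise $P$ wins, either by capture or by keeping $E$ out forever.

A \emph{strategy} assigns to each path of the opponent a path of the player, whose restriction to $[0,t]$ depends only on the opponent's path on $[0,t]$. It has \emph{delay} $\delta>0$ if this restriction depends only on the opponent's path on $[0,(t-\delta)_+]$; compare \cite{abel}. A strategy is winning if it wins against every path of the opponent. Let $\cR_d$ be the set of initial states from which $P$ has a winning strategy, and $\cR_a$ the set from which $E$ has a winning strategy with positive delay. Two such strategies generate a play, built on successive intervals of length $\delta$. Hence $\cR_d\cap\cR_a=\varnothing$.

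\section{Game of Kind}\label{sec:kind}

In this section we define the critical radius, construct a winning strategy on each side of it, and evaluate it for simple targets.

\subsection{Apollonius Coordinates and the Critical Radius}

Define
\begin{equation}\label{eq:coord}
 \alpha:=\frac{x_P-\nu^2x_E}{1-\nu^2},\qquad w:=\frac{x_E-x_P}{1-\nu^2},
 \qquad\text{so that}\qquad x_E=\alpha+w,\quad x_P=\alpha+\nu^2w.
\end{equation}
The point $\alpha$ is the center of the Apollonius sphere used in \cite{lee}, and $w$ points along the line of sight. Capture means that $w$ lies in the fixed ball of radius $r/(1-\nu^2)$ about the origin. The change of variables preserves the comparison of speeds.

\begin{lemma}\label{lem:boost}
Let $\Delta$ denote the difference between two states. Then $\|\Delta x_P\|\le\nu\|\Delta x_E\|$ if and only if $\|\Delta\alpha\|\le\nu\|\Delta w\|$. The same holds for velocities.
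\end{lemma}
\begin{proof}
When \eqref{eq:coord} is substituted, the cross terms cancel and
\[
 \|\Delta x_P\|^2-\nu^2\|\Delta x_E\|^2=(1-\nu^2)\left(\|\Delta\alpha\|^2-\nu^2\|\Delta w\|^2\right).\qedhere
\]
\end{proof}

For a nonempty compact convex set $L\subset\bR^2$, let
\begin{equation}\label{eq:Pi}
 \cW(L):=\bigcup_{y\in L}\big(y+\nu\|y\|\bD\big),\qquad
 \Pi(L):=\per(\conv\cW(L))=\int_0^{2\pi}\max_{y\in L}\big(\ip y{e(\phi)}+\nu\|y\|\big)\,d\phi .
\end{equation}
In the game of \cite{lee} with target $L$, speed ratio $\nu$, and the defender at the origin, the attacker's winning set consists of the points $x$ with $\|x-y\|<\nu\|y\|$ for some $y\in L$. For $L\neq\{0\}$ its closure is $\cW(L)$. For $\Omega\subset\bR^2$, the \emph{critical radius} is
\begin{equation}\label{eq:rstar}
 r^\star=r^\star(\Omega):=(1-\nu^2)\max_{L\ne\{0\}}\frac{M(\Omega,L)}{\Pi(L)}.
\end{equation}
The ratio is invariant under scaling of $L$. On the compact family of sets with $\max_{y\in L}\|y\|=1$ we have $\Pi(L)\ge2\pi\nu$, so the ratio is continuous there and the maximum exists. The choice $L=\bD$ shows that $r^\star>0$.

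\subsection{Winning Strategy of the Attacker}

The next lemma says that if $E$ circles $P$ too closely for him to keep up, then the line of sight, extended beyond $E$, must eventually meet the target.

\begin{lemma}\label{lem:orbit}
Let $\Omega\subset\bR^2$ and $0<R<r^\star/(1-\nu^2)$. There is $\Phi>0$ such that, for every $\nu R$-Lipschitz curve $\alpha:[0,\Phi]\to\bR^2$, one of the rays $\{\alpha(\phi)+s\,e(\phi):s>R\}$ meets $\Omega$.
\end{lemma}
\begin{proof}
By continuity there is a convex polygon $L$ with
\begin{equation}\label{eq:violate}
 M(\Omega,L)>R\,\Pi(L).
\end{equation}
Let $\Phi=2\pi(N+1)$ for a positive integer $N$, and suppose that all the rays miss $\Omega$. We will bound $N$. Put $\xi(\phi):=\alpha(\phi)+R\,e(\phi)$ and $I:=[\pi/2,\Phi-\pi/2]$.

\emph{Step 1: for each $\theta\in I$ there is $\psi$ with $|\psi-\theta|\le\pi/2$ and $\ip{\xi(\psi)}{e(\theta)}\ge h_\Omega(e(\theta))$.}
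Otherwise some $z\in\Omega$ satisfies $\ip{z-\xi(\phi)}{e(\theta)}>0$ whenever $|\phi-\theta|\le\pi/2$. The function $\ip{z-\xi(\phi)}{Je(\phi)}$ is then positive at $\theta-\pi/2$ and negative at $\theta+\pi/2$. At a zero between them, $z-\xi(\phi)=s\,e(\phi)$ with $s\cos(\phi-\theta)>0$. Thus $s>0$ and $z$ lies on one of the rays, a contradiction.

\emph{Step 2: sorting the tangent directions.}
Almost everywhere $\xi'=RJe(\phi)+\alpha'$, so $\|\xi'\|\le2R$ and $\ip{\xi'}{Je(\phi)}>0$. Hence $\xi'=\|\xi'\|\,Je(\sigma(\phi))$ for a measurable function $\sigma$ with $|\sigma(\phi)-\phi|<\pi/2$. Define
\[
 X(\theta):=\xi(0)+\int_{\{\phi\in[0,\Phi]\,:\,\sigma(\phi)\le\theta\}}\xi'(\phi)\,d\phi,\qquad\theta\in I.
\]
With $\psi$ as in Step 1,
\[
 \ip{X(\theta)-\xi(\psi)}{e(\theta)}
 =\int_{\{\phi>\psi,\ \sigma\le\theta\}}\|\xi'\|\sin(\theta-\sigma)\,d\phi
 +\int_{\{\phi<\psi,\ \sigma>\theta\}}\|\xi'\|\sin(\sigma-\theta)\,d\phi .
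\]
On the first set $\theta-\pi<\sigma\le\theta$, and on the second $\theta<\sigma<\theta+\pi$. Both integrals are therefore nonnegative, and
\begin{equation}\label{eq:sorted}
 \ip{X(\theta)}{e(\theta)}\ge h_\Omega(e(\theta)),\qquad\theta\in I.
\end{equation}
We also have $\|X(\theta')-X(\theta)\|\le2R(|\theta'-\theta|+\pi)$. Given $\theta\in I$, apply \eqref{eq:sorted} at a point $\theta'\in I$ with $|\theta'-\theta|\le2\pi$ and $\ip{X(\theta)}{e(\theta')}=-\|X(\theta)\|$. This gives
\[
 \|X(\theta)\|\le C:=6\pi R+\max_{z\in\Omega}\|z\|.
\]

\emph{Step 3: summation by parts.}
Let the edges of $L$ have outer normals $e(\theta_j)$, where $\pi/2\le\theta_1<\dots<\theta_k<5\pi/2$, and lengths $\mu_j$. Label the vertices so that $y_{j+1}-y_j=\mu_jJe(\theta_j)$. Extend $y_j$ and $\mu_j$ periodically and put $\theta_{j+k}=\theta_j+2\pi$. Since $\mu_je(\theta_j)=Jy_j-Jy_{j+1}$, Eqs.~\eqref{eq:mixed} and \eqref{eq:sorted} yield
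\[
 N\,M(\Omega,L)\le\sum_{j=1}^{Nk}\ip{X(\theta_j)}{Jy_j-Jy_{j+1}}
 \le2C\Lambda+\sum_{j=2}^{Nk}\int_{\{\theta_{j-1}<\sigma\le\theta_j\}}\ip{\xi'}{Jy_j}\,d\phi,
\]
where $\Lambda:=\max_{y\in L}\|y\|$. The integrands satisfy
\[
 \ip{\xi'(\phi)}{Jy_j}\le R\big(\ip{y_j}{e(\phi)}+\nu\|y_j\|\big)\le R\,h_{\cW(L)}(e(\phi)).
\]
The domains of integration are disjoint. They cover $[0,\Phi]$ except for a null set and a subset of $[0,3\pi]\cup[\Phi-4\pi,\Phi]$. Since $|h_{\cW(L)}|\le2\Lambda$ on unit vectors, we conclude that
\[
 N\,M(\Omega,L)\le(N+1)R\,\Pi(L)+(2C+14\pi R)\Lambda .
\]
By \eqref{eq:violate}, this fails once $N$ exceeds a bound that does not depend on $\alpha$.
\end{proof}

\begin{proposition}\label{prop:attack}
Let $\Omega\subset\bR^2\subset\bR^n$ and $r<r^\star$. Then every initial state with $\|x_E^0-x_P^0\|>r$ belongs to $\cR_a$, and $E$ wins within a time bounded independently of the path of $P$.
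\end{proposition}
\begin{proof}
Choose $\rho$ with $r<\rho<\min\{r^\star,\|x_E^0-x_P^0\|\}$. Let $R:=\rho/(1-\nu^2)$, $\delta:=\rho-r$, and $\hat x(t):=x_P((t-\delta)_+)$. Then $\|\hat x-x_P\|\le\nu\delta<\rho-r$. It therefore suffices to reach $\Omega$ while keeping $\|x_E-\hat x\|\ge\rho$, using only the past of $\hat x$. Let $p(t)$ be the orthogonal projection of $\hat x(t)$ onto $\bR^2$.

\emph{Approach.} First $E$ moves the difference $x_E-\hat x$, at speed $1-\nu$, along a fixed path in $\{z:\|z\|\ge\rho\}$ that ends at $\rho\,e(0)$. Then she keeps the $\bR^2$-component of $x_E$ equal to $p+\rho\,e(0)$ and moves the orthogonal component to zero at speed $1-\nu$. Both stages respect \eqref{eq:motion}, keep $\|x_E-\hat x\|\ge\rho$, and have bounded duration.

\emph{Orbit.} Next $E$ sets $x_E=p+\rho\,e(\phi)$, where $\phi$ starts at $0$ and solves
\begin{equation}\label{eq:orbit}
 \rho\,\dot\phi=-\ip{\dot p}{Je(\phi)}+\sqrt{1-\ip{\dot p}{e(\phi)}^2}.
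\end{equation}
Since $\|\dot p\|\le\nu<1$, the right side is positive, bounded, measurable in $t$, and Lipschitz in $\phi$. So the solution exists, is unique, and depends only on the past of $p$. Eq.~\eqref{eq:orbit} gives $\|\dot x_E\|=1$, and hence $1-\nu\le\rho\dot\phi\le1+\nu$.

The pair $(p,x_E)$ has coordinates $w=R\,e(\phi)$ and $\alpha=x_E-R\,e(\phi)$, and $\|\dot p\|\le\nu\|\dot x_E\|$. By Lemma~\ref{lem:boost}, $\alpha$ is a $\nu R$-Lipschitz function of $\phi$. By Lemma~\ref{lem:orbit}, within time $\rho\Phi/(1-\nu)$ the closed ray $\{x_E+s\,e(\phi):s\ge0\}$ meets $\Omega$. As $\Omega$ is compact, there is a first such instant.

\emph{Dash.} From that instant $E$ runs along the ray at unit speed. The component of $x_E-\hat x$ along the ray starts at $\rho$ and grows at rate at least $1-\nu$. So she reaches $\Omega$, in bounded time, with $\|x_E-\hat x\|\ge\rho$ throughout.
\end{proof}

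\subsection{Winning Strategy of the Defender}

The defender will make the Apollonius center a function of the line of sight. Let $\rho>0$ and $R=\rho/(1-\nu^2)$. A \emph{guarding law of radius $\rho$} for $\Omega\subset\bR^n$ is a map $a:\bS^{n-1}\to\bR^n$ such that, for all unit vectors $u$ and $v$,
\begin{equation}\label{eq:law}
 \|a(u)-a(v)\|\le\nu R\,\angle(u,v)\qquad\text{and}\qquad a(u)+su\notin\Omega\quad\text{for all }s>R.
\end{equation}

\begin{proposition}\label{prop:law}
Let $a$ be a guarding law of radius $\rho$ for a compact set $\Omega\subset\bR^n$. Then every value of $a$ is within distance $(1+\pi)R$ of every point of $\Omega$. If $r\ge\rho$, then $\cR_d$ contains every initial state with
\begin{equation}\label{eq:far}
 \nu\dist(x_E^0,\Omega)\ge\dist(x_P^0,\Omega)+\frac{18\rho}{1-\nu}.
\end{equation}
\end{proposition}
\begin{proof}
Take any value of $a$ as the origin, so that $\|a\|\le\pi\nu R$. Let $\|z\|>(1+\pi)R$. The map $u\mapsto(z-a(u))/\|z-a(u)\|$ sends the closed hemisphere centered at $z/\|z\|$ into itself, so it has a fixed point by Brouwer's theorem. There $z=a(u)+su$ with $s>R$, and so $z\notin\Omega$. This proves the first claim.

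We now extend $a$ to the domain $\|w\|>R$, in such a way that $P$ rests while $E$ is far away. Let $R_0:=(1+2\pi)R$ and $R_1:=(1+4\pi)R$. Let $c(s)$ equal $1$ for $s\le R_0$, equal $0$ for $s\ge R_1$, and be affine in between. For $s>R$ and $u\in\bS^{n-1}$ put
\[
 g(su):=c(s)\,a(u)-\eta(s)\,u,\qquad\eta(s):=\min\{\nu(s-R_1)_+,\ \nu^2s\},\qquad G(w):=w+g(w).
\]
The map $g$ is locally Lipschitz. Almost everywhere its derivative has norm at most $\nu R/s$ for $s<R_0$, at most $\nu/2+\nu R/s$ for $R_0<s<R_1$, and at most $\max\{|\eta'|,\eta/s\}$ for $s>R_1$. Each bound is at most $\nu$, so $g$ is $\nu$-Lipschitz on every ball in its domain. Consequently $G$ is a local homeomorphism with $(1-\nu)^{-1}$-Lipschitz local inverses.

The image of $G$ misses $\Omega$. For $s\le R_0$ this is \eqref{eq:law}. For $R_0<s\le R_1$ we have $\|G\|\ge s-\pi R>(1+\pi)R$, and for $s>R_1$ we have $\|G\|=s-\eta(s)\ge R_1$. Note also that $g(w)=-\nu^2w$ whenever $\|w\|\ge R_1/(1-\nu)$, that is, whenever
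\[
 (1-\nu^2)\|w\|\ge D:=\frac{(1+4\pi)\rho}{1-\nu}.
\]

The defender first runs to the origin, where he arrives at time $t_1=\|x_P^0\|/\nu$. By \eqref{eq:far} and the first claim,
\[
 \nu\|x_E^0\|-\|x_P^0\|\ge\frac{18\rho}{1-\nu}-(1+\nu)(1+\pi)R=\frac{(17-\pi)\rho}{1-\nu}\ge D.
\]
Hence $\|x_E\|\ge D$ on $[0,t_1]$, and in particular $x_E\notin\Omega$ during that time.

Put $w(t_1):=x_E(t_1)/(1-\nu^2)$, so that $G(w(t_1))=x_E(t_1)$. Continue $w$ as the unique continuous solution of $G(w(t))=x_E(t)$ on a maximal interval $[t_1,t_2)$. This solution is $(1-\nu)^{-1}$-Lipschitz and depends only on the past of $x_E$. The defender plays
\begin{equation}\label{eq:defender}
 x_P(t):=g(w(t))+\nu^2w(t),
\end{equation}
which equals $0$ at $t_1$. The coordinates \eqref{eq:coord} of the state are then $\alpha=g(w)$ and $w$. Thus $\|\dot\alpha\|\le\nu\|\dot w\|$, and Lemma~\ref{lem:boost} gives $\|\dot x_P\|\le\nu$.

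On $[t_1,t_2)$ the attacker is in the image of $G$ and hence outside $\Omega$. If $t_2<\infty$, then $w$ has a limit at $t_2$, whose norm is $R$ by maximality. In that case $\|x_E(t_2)-x_P(t_2)\|=\rho\le r$, so $E$ is captured and $P$ may stop.
\end{proof}

It remains to construct a guarding law of radius $r^\star$. Let $\Omega\subset\bR^2$, let $m$ be a positive multiple of $4$, and put $n_j:=e(2\pi j/m)$, with indices modulo $m$. Consider the second-order cone program in the variables $x_j,p_j\in\bR^2$ and $\ell_j,\rho\in\bR$:
\begin{equation}\label{eq:socp}
 \rho_m:=\inf\rho\quad\text{subject to}\quad
 \begin{cases}
 x_j-x_{j-1}=\ell_jJn_j, & \ip{x_j}{n_j}\ge h_\Omega(n_j),\\
 \|p_j-p_{j-1}\|\le\nu\ell_j, & \|x_j-p_j\|\le\rho .
 \end{cases}
\end{equation}
The $x_j$ are the vertices of a convex fence around $\Omega$, and $p_j$ is where $P$ stands when $E$ is at $x_j$. A large regular polygon with all $p_j=0$ and large $\rho$ is strictly feasible.

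\begin{lemma}\label{lem:dual}
With $\kappa:=6\pi^2/(\nu(1-\nu^2))$, we have $\rho_m\le(1+\kappa/m)\,r^\star$.
\end{lemma}
\begin{proof}
A strictly feasible conic program with finite value has a solvable dual with the same value \cite{bental}. We write the Lagrangian of \eqref{eq:socp} as
\begin{align*}
 \rho+\sum_j\Big[&\mu_j\big(h_\Omega(n_j)-\ip{x_j}{n_j}\big)+\ip{c_j}{x_j-p_j}-\lambda_j\rho+\ip{Jq_j}{p_j-p_{j-1}}-\nu\tau_j\ell_j\\
 &+\ip{J(y_j-q_j)}{x_j-x_{j-1}-\ell_jJn_j}\Big],
\end{align*}
with multipliers satisfying $\mu_j\ge0$, $\|c_j\|\le\lambda_j$, $\|q_j\|\le\tau_j$, and $y_j\in\bR^2$ free. At a dual optimum the coefficients of $\rho$, $p_j$, $x_j$ and $\ell_j$ vanish, which gives
\[
 \sum\nolimits_j\lambda_j=1,\qquad c_j=J(q_j-q_{j+1}),\qquad y_{j+1}-y_j=\mu_jJn_j,\qquad\ip{q_j-y_j}{n_j}=\nu\tau_j,
\]
and $\rho_m=\sum_j\mu_jh_\Omega(n_j)$. By the third relation, the $y_j$ run around a possibly degenerate convex polygon $L$ with $h_L(n_j)=\ip{y_j}{n_j}$. Therefore
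\begin{equation}\label{eq:dual}
 \rho_m=M(\Omega,L),\qquad h_L(n_j)\le\ip{q_j}{n_j}-\nu\|q_j\|,\qquad\sum\nolimits_j\|q_{j+1}-q_j\|\le1 .
\end{equation}

Adding the middle inequalities for $j$ and $j+m/2$ gives $\nu\|q_j\|\le\ip{q_j-q_{j+m/2}}{n_j}\le1/2$. The middle inequalities for the four coordinate directions then give $\|y\|\le1/\nu$ on $L$. Every unit vector is within $\pi/m$ of some $n_j$. So for each $v\ne0$ there is $j$ such that
\begin{equation}\label{eq:approx}
 \ip yv\le\ip{q_j}v-\nu\|q_j\|\|v\|+\varepsilon\|v\|\quad\text{for all }y\in L,\qquad\varepsilon:=\frac{3\pi}{2\nu m}.
\end{equation}

Fix $y\in L$ and $u\in\bS^1$. Choose a unit vector $b$ with $\ip yb=\|y\|$, and let $v:=u+\nu b$, so that $0<\|v\|<2$. Then
\[
 v=(1-\nu^2)u+\nu(b+\nu u)\qquad\text{and}\qquad\|b+\nu u\|=\|v\|.
\]
Substituting in \eqref{eq:approx} and using the Cauchy--Schwarz inequality, we obtain
\[
 \ip yu+\nu\|y\|=\ip yv\le(1-\nu^2)\max_j\ip{q_j}u+2\varepsilon .
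\]
Now maximize over $y$ and integrate over $u$. The perimeter of the convex hull of a closed curve is at most the length of the curve, so $\per\conv\{q_j\}\le1$ by \eqref{eq:dual}. Hence
\[
 \Pi(L)\le1-\nu^2+4\pi\varepsilon=(1-\nu^2)(1+\kappa/m).
\]
Finally, $\rho_m=M(\Omega,L)\le r^\star\,\Pi(L)/(1-\nu^2)$ by \eqref{eq:rstar}.
\end{proof}

\begin{lemma}\label{lem:fence}
Let $\rho>\rho_m$ and $R=\rho/(1-\nu^2)$. Then $\Omega$ has a guarding law $a:\bS^1\to\bR^2$ of radius $\rho$ with the stronger property
\begin{equation}\label{eq:cone}
 a(u)+Ru+v\notin\Omega\qquad\text{whenever }v\in\bR^2\text{ and }\ip vu\ge\nu\|v\|.
\end{equation}
\end{lemma}
\begin{proof}
A convex combination of a nearly optimal point and a strictly feasible point of \eqref{eq:socp} gives a feasible point with all $\ell_j>0$ and $\rho_0:=\max_j\|x_j-p_j\|<\rho$. The polygon $K:=\conv\{x_j\}$ is the intersection of the half-planes $\ip x{n_j}\le\ip{x_j}{n_j}$, so it contains $\Omega$.

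Define $f$ on $\partial K$ by $f(x_j)=p_j$ and affine interpolation along the edges. Extend it to $U:=\bR^2\setminus K$ by $f(x):=f(\proj_K(x))$. The map $f$ is bounded. It is $\nu$-Lipschitz with respect to arc length on $\partial K$, and $\proj_K$ does not increase lengths. Hence $f$ is $\nu$-Lipschitz along every segment in $U\cup\partial K$.

Let $Y(x):=x-f(x)$ and $O:=\{z\in\bR^2:\|z\|>\rho_0\}$. Then $Y$ is a local homeomorphism on $U$, and $\|Y\|\le\rho_0$ on $\partial K$. Since $f$ is bounded, the preimage of a compact subset of $O$ is a compact subset of $U$. Thus $Y:Y^{-1}(O)\to O$ is a proper local homeomorphism, and the number of preimages of $z$ is constant on the connected set $O$. For large $\|z\|$, the closed disk with center $z$ and radius $\sup\|f\|$ lies in $U$ and contains all preimages of $z$. The map $x\mapsto z+f(x)$ is a contraction of this disk into itself. So the number of preimages is one, and $Y$ has a continuous inverse on $O$.

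Put $x(u):=Y^{-1}(\rho u)$ and $a(u):=x(u)-Ru$. The state $(f(x(u)),x(u))$ has coordinates $\alpha=a(u)$ and $w=Ru$. Lemma~\ref{lem:boost} gives $\|a(u)-a(u')\|\le\nu R\|u-u'\|$ for nearby $u$ and $u'$. Summing along arcs proves the Lipschitz bound in \eqref{eq:law}.

Suppose that $\ip vu\ge\nu\|v\|$ and $x(u)+v\in K$. Let $\tau\in(0,1]$ be the first parameter with $x(u)+\tau v\in\partial K$. Then
\[
 \rho_0\ge\ip{Y(x(u)+\tau v)}u\ge\rho+\tau\big(\ip vu-\nu\|v\|\big)\ge\rho,
\]
a contradiction. This proves \eqref{eq:cone}, which contains the second condition in \eqref{eq:law}.
\end{proof}

\subsection{Characterization of Guardable Targets}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $0<\nu<1$, let $\Omega\subset\bR^2\subset\bR^n$ be compact with at least two points, and let $r^\star$ be given by \eqref{eq:rstar}.
\begin{enumerate}
\item[(i)] If $r<r^\star$, then $E$ wins from every initial state with $\|x_E^0-x_P^0\|>r$.
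\item[(ii)] If $r\ge r^\star$, then $P$ wins from every initial state with
\begin{equation}\label{eq:farstar}
 \nu\dist(x_E^0,\Omega)\ge\dist(x_P^0,\Omega)+\frac{18\,r^\star}{1-\nu}.
\end{equation}
\item[(iii)] The values of the programs \eqref{eq:socp} satisfy $r^\star\le\rho_m\le(1+\kappa/m)\,r^\star$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Proposition~\ref{prop:attack}.

For (ii), Lemmas~\ref{lem:dual} and \ref{lem:fence} provide guarding laws $a_m:\bS^1\to\bR^2$ of radius $(1+2\kappa/m)r^\star$ that satisfy \eqref{eq:cone}. The corresponding constants $R_m$ tend to $R^\star:=r^\star/(1-\nu^2)$. The laws are uniformly Lipschitz, and they are uniformly bounded by Proposition~\ref{prop:law}. A subsequence therefore converges uniformly to a map $a$ that is $\nu R^\star$-Lipschitz in the angular metric. Suppose that $z=a(u)+su\in\Omega$ with $s>R^\star$. Along the subsequence, $v_m:=z-a_m(u)-R_mu$ tends to $(s-R^\star)u$. Thus $\ip{v_m}u\ge\nu\|v_m\|$ for large $m$, contrary to \eqref{eq:cone}. So $a$ is a guarding law of radius $r^\star$ in the plane.

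For $n>2$ we use the extension theorem of Lang and Schroeder \cite{lang}. It states that a Lipschitz map from a subset of a complete geodesic space of nonnegative Alexandrov curvature into a complete CAT(0) space extends to the whole space with the same constant. We apply it to the subset $\bS^1$ of $\bS^{n-1}$, with the angular metric, and obtain $a:\bS^{n-1}\to\bR^2$. If $u\notin\bR^2$ and $s>0$, then $a(u)+su$ lies outside $\bR^2$ and hence outside $\Omega$. So the extension is a guarding law of radius $r^\star$ in $\bR^n$, and Proposition~\ref{prop:law} gives (ii).

In (iii), the upper bound is Lemma~\ref{lem:dual}. If $\rho_m<r^\star$, take $n=2$ and $r\in(\rho_m,r^\star)$. Lemma~\ref{lem:fence} and Proposition~\ref{prop:law} then let $P$ win against a distant attacker, contrary to (i).
\end{proof}

\begin{remark}
If $r>r^\star$, then $P$ also wins with the delay $\delta=(r-r^\star)/\nu$. He applies his strategy for the radius $r^\star$ to the path $x_E((t-\delta)_+)$. If this path is within $r^\star$ of him at time $t$, then $E$ was within $r$ of him at time $(t-\delta)_+$.
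\end{remark}

\begin{corollary}\label{cor:bounds}
For compact targets in $\bR^2$,
\[
 r^\star(\Omega)=r^\star(\conv\Omega),\qquad r^\star(\Omega_1+\Omega_2)\le r^\star(\Omega_1)+r^\star(\Omega_2),
\]
and
\begin{equation}\label{eq:bounds}
 \max\left\{\frac{1-\nu}{2\pi}\per(\conv\Omega),\ \frac{1-\nu^2}{1+\pi\nu/2}\rad\Omega\right\}\le r^\star(\Omega)\le(1-\nu)\rad\Omega .
\end{equation}
\end{corollary}
\begin{proof}
The first two claims follow from \eqref{eq:rstar} and the linearity of $M$. For the upper bound, note that $M(\Omega,L)\le\rad\Omega\,\per L$ and $(1+\nu)L\subset\cW(L)$. The perimeter bound is the choice $L=\bD$.

For the remaining bound, center the smallest disk containing $\Omega$ at the origin. The origin is a convex combination of finitely many points $(\rad\Omega)\,u_j\in\Omega$ with $\|u_j\|=1$, say $\sum_j\mu_ju_j=0$. The polygon $L$ with edge lengths $\mu_j$ and normals $u_j$ has $M(\Omega,L)=\rad\Omega\,\per L$. Translate $L$ so that the origin is the midpoint of two points that bisect its boundary. Then $\|y\|\le\per L/4$ on $L$, and \eqref{eq:Pi} gives $\Pi(L)\le(1+\pi\nu/2)\per L$.
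\end{proof}

\subsection{Analytical Expressions for Simple Targets}

For polygons, and hence for finite planar targets, the critical radius is the exact value of a finite-dimensional convex program.

\begin{corollary}\label{cor:polygon}
If $\conv\Omega$ is a polygon with $k$ edges, of lengths $\mu_j$ and outer unit normals $n_j$, then
\begin{equation}\label{eq:polygon}
 r^\star=(1-\nu^2)\max_{y_1,\dots,y_k\in\bR^2}\left\{\sum_{j=1}^k\mu_j\ip{y_j}{n_j}\ :\ \int_0^{2\pi}\max_j\big(\ip{y_j}{e(\phi)}+\nu\|y_j\|\big)\,d\phi\le1\right\}.
\end{equation}
\end{corollary}
\begin{proof}
By symmetry of the mixed area, $M(\Omega,L)=\sum_j\mu_jh_L(n_j)$. The integral in \eqref{eq:polygon} equals $\Pi(\conv\{y_j\})$, and the objective is at most $M(\Omega,\conv\{y_j\})$. Conversely, given $L$, choose $y_j\in L$ with $\ip{y_j}{n_j}=h_L(n_j)$. The objective is then $M(\Omega,L)$, and the integral is at most $\Pi(L)$.
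\end{proof}

Since \eqref{eq:polygon} is a convex program, a maximizer can be averaged over the symmetries of the polygon.

\begin{example}[Disk]
For a disk of radius $b$, the two sides of \eqref{eq:bounds} agree and $r^\star=(1-\nu)b$. A guarding law is $a(u)=\nu R^\star u$. It makes $P$ rotate about the center, which is the mechanism of \cite{fuslow}.
\end{example}

\begin{example}[Regular Polygon and Segment]\label{ex:regular}
For a regular $k$-gon, averaging makes $y_j$ a common positive multiple of $n_j$. For $y_j=n_j$ the integral in \eqref{eq:polygon} is $2k\sin(\pi/k)+2\pi\nu$. Hence
\begin{equation}\label{eq:regular}
 r^\star=\frac{(1-\nu^2)\per\Omega}{2k\sin(\pi/k)+2\pi\nu}.
\end{equation}
The case $k=2$ is a segment, the target treated in \cite{kraska}. If its length is $\ell$, then $r^\star=(1-\nu^2)\ell/(2+\pi\nu)$, which attains the second lower bound in \eqref{eq:bounds}. For a segment centered at the origin with direction $e(0)$, the map $a(u)=\nu R^\star\arcsin(\ip u{e(0)})\,e(0)$ satisfies \eqref{eq:law} in every dimension.
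\end{example}

\begin{example}[Rhombus]\label{ex:rhombus}
Let $\Omega$ have vertices $(\pm b_1,0)$ and $(0,\pm b_2)$, and let $R=r/(1-\nu^2)$. By averaging we may take the $y_j$ to be $(\pm s,\pm t)$ with $s,t\ge0$. Thus $r\ge r^\star$ if and only if $4(b_2s+b_1t)\le R\big(4s+4t+2\pi\nu\sqrt{s^2+t^2}\big)$ for all $s,t\ge0$. Equivalently,
\[
 (b_1-R)_+^2+(b_2-R)_+^2\le(\pi\nu R/2)^2 .
\]
\end{example}

\subsection{Bounds for Non-Planar Targets}

The game is invariant under isometries, so $r^\star$ is defined for compact subsets of any two-dimensional plane in $\bR^n$.

\begin{corollary}\label{cor:solid}
Let $n\ge2$, and let $\Omega\subset\bR^n$ be compact with at least two points.
\begin{enumerate}
\item[(i)] If $r<r^\star(\Omega')$ for some compact planar subset $\Omega'$ of $\Omega$, then $E$ wins whenever $\|x_E^0-x_P^0\|>r$. This applies in particular when $r<(1-\nu^2)\diam\Omega/(2+\pi\nu)$.
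\item[(ii)] If $r\ge(1-\nu)\rad\Omega$, then $P$ wins whenever $\nu\dist(x_E^0,\Omega)\ge\dist(x_P^0,\Omega)+18\rad\Omega$.
\end{enumerate}
The two explicit radii differ by a factor of less than $1.82$. If $\Omega$ contains a great circle of its circumscribed sphere, as a ball or a hemisphere in $\bR^3$ does, the threshold is exactly $(1-\nu)\rad\Omega$.
\end{corollary}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:main}(i). For the special case, take two points at distance $\diam\Omega$ and use Corollary~\ref{cor:bounds} and Example~\ref{ex:regular}. For (ii), center the circumscribed ball at the origin and let $R=\rad\Omega/(1+\nu)$. Then $a(u)=\nu Ru$ is a guarding law of radius $(1-\nu)\rad\Omega$, and Proposition~\ref{prop:law} applies. By Jung's inequality $\rad\Omega\le\diam\Omega/\sqrt2$, the ratio of the two radii is at most
\[
 \frac{2+\pi\nu}{\sqrt2\,(1+\nu)}\le\frac{2+\pi}{2\sqrt2}<1.82.
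\]
Finally, a great circle has critical radius $(1-\nu)\rad\Omega$ by \eqref{eq:bounds}.
\end{proof}

\section{Games of Degree}\label{sec:degree}

We turn to the counterparts, for a faster attacker, of the two Games of Degree in \cite{lee}. A number $V$ is the value of a game if, for every $\varepsilon>0$, each player has a strategy that guarantees an outcome worse than $V$ for that player by at most $\varepsilon$. As before, the strategy of $E$ must have positive delay.

\subsection{Capture Game of Degree}

Let $t_c\in(0,\infty]$ be the time of capture. The payoff is the standoff distance
\[
 J_c:=\inf_{0\le t<t_c}\dist(x_E(t),\Omega),
\]
which $P$ maximizes and $E$ minimizes.

\begin{theorem}\label{thm:capture}
Let $n=2$ and $r\ge r^\star(\Omega)$, and suppose that $\nu\dist(x_E^0,\Omega)\ge\dist(x_P^0,\Omega)+19r/(1-\nu)$. Then the game with payoff $J_c$ has the value
\[
 V_c=\inf_L\frac{r\,\Pi(L)/(1-\nu^2)-M(\Omega,L)}{\per L},
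\]
where $L$ ranges over compact convex sets with more than one point. The defender can guarantee $J_c\ge V_c$.
\end{theorem}
\begin{proof}
Let $\Omega_d:=\Omega+d\,\bD$ for $d\ge0$. Since $M(\Omega_d,L)=M(\Omega,L)+d\per L$, and $M$ vanishes when $L$ is a point, we have $r^\star(\Omega_d)\le r$ if and only if $d\le V_c$. In particular $V_c\ge0$. The choice $L=\bD$ gives $V_c\le r/(1-\nu)$. The initial state therefore satisfies \eqref{eq:farstar} for the target $\Omega_{V_c}$, and Theorem~\ref{thm:main}(ii) lets $P$ guarantee $J_c\ge V_c$.

The hypothesis also implies $\|x_E^0-x_P^0\|>r$. For every $d>V_c$, Theorem~\ref{thm:main}(i) thus lets $E$ reach $\Omega_d$ without being captured, which gives $J_c\le d$.
\end{proof}

\subsection{Attack Game of Degree}

Now no capture radius is fixed. Let $t_f$ be the first time at which $x_E\in\Omega$. The payoff is the distance of closest approach, as in \cite{hagedorn,israeli}:
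\[
 J_a:=\min_{0\le t\le t_f}\|x_E(t)-x_P(t)\|,
\]
with $J_a:=0$ if $E$ never arrives. Here $E$ maximizes and $P$ minimizes.

\begin{theorem}\label{thm:attack}
Let $\Omega\subset\bR^2\subset\bR^n$, and let the initial state satisfy \eqref{eq:farstar}. Then the game with payoff $J_a$ has the value $V_a=r^\star(\Omega)$, and the defender can guarantee $J_a\le V_a$.
\end{theorem}
\begin{proof}
For $r>0$, the inequality $J_a>r$ holds exactly when $E$ wins the play with capture radius $r$. Theorem~\ref{thm:main}(ii) with $r=r^\star$ gives $J_a\le r^\star$. Condition \eqref{eq:farstar} implies $\|x_E^0-x_P^0\|>r^\star$. By Theorem~\ref{thm:main}(i), $E$ can therefore guarantee $J_a>r$ for each $r\in(0,r^\star)$.
\end{proof}

\begin{remark}
Against a slower attacker the values depend on the initial state \cite{lee}. Here they are constant on the regions considered: $P$ has time to take up his post, and $E$ can then circle him until any advantage of position is gone.
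\end{remark}

\section{Numerical Illustration}\label{sec:num}

Let the attacker be twice as fast as the defender, so that $\nu=1/2$, and let $r=1$. A stationary defender guards only targets of circumradius at most $1$. The largest circumradius that a moving defender can guard follows from \eqref{eq:regular} and Corollary~\ref{cor:solid}:
\begin{center}
\begin{tabular}{lc}
\hline
Target & Largest guardable circumradius\\
\hline
Segment, or its two endpoints & $2.381$\\
Equilateral triangle, or its three vertices & $2.139$\\
Square, or its four vertices & $2.074$\\
Disk, ball, or hemisphere & $2$\\
\hline
\end{tabular}
\end{center}
By Example~\ref{ex:rhombus}, the longest guardable segment can be widened to a rhombus whose second diagonal has length $8/3$ with no increase in the capture radius. If that diagonal is made any longer, the attacker wins.

\section{Conclusion}\label{sec:concl}

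We have determined which compact planar targets one defender can guard forever against a faster attacker who starts far away, in any ambient dimension $n\ge2$. The criterion is a family of linear inequalities in the support function of the target, and the constants in these inequalities come from the winning sets of the game with a slower attacker. Below the critical radius, one rule of circling and dashing defeats every defense. At or above it, the defender wins by tying the Apollonius center to the line of sight. The barrier for an attacker who starts nearby, the exact threshold for general solid targets, and the case of several defenders remain open.

\begin{thebibliography}{99}

\bibitem{isaacs} R.~Isaacs, \emph{Differential Games}. New York: Wiley, 1965.

\bibitem{lee} Y.~Lee and E.~Bakolas, ``Guarding a target set from a single attacker in the Euclidean space,'' arXiv:2109.07075, 2021.

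\bibitem{fuhji} H.~Fu and H.~H.-T. Liu, ``Justification of the geometric solution of a target defense game with faster defenders and a convex target area using the HJI equation,'' \emph{Automatica}, vol.~149, 110811, 2023.

\bibitem{yan} R.~Yan, X.~Duan, Z.~Shi, Y.~Zhong, and F.~Bullo, ``Matching-based capture strategies for 3D heterogeneous multiplayer reach-avoid differential games,'' \emph{Automatica}, vol.~140, 110207, 2022.

\bibitem{dorothy} M.~Dorothy, D.~Maity, D.~Shishika, and A.~Von Moll, ``One Apollonius circle is enough for many pursuit-evasion games,'' \emph{Automatica}, vol.~163, 111587, 2024.

\bibitem{hagedorn} P.~Hagedorn and J.~V. Breakwell, ``A differential game with two pursuers and one evader,'' \emph{J. Optim. Theory Appl.}, vol.~18, pp.~15--29, 1976.

\bibitem{kraska} B.~Kraska and W.~Rzymowski, ``Guarding a line segment,'' \emph{J. Convex Anal.}, vol.~18, no.~3, pp.~645--671, 2011.

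\bibitem{fuslow} H.~Fu and H.~H.-T. Liu, ``Defending a target area with a slower defender,'' \emph{IEEE Control Syst. Lett.}, vol.~7, pp.~661--666, 2023.

\bibitem{israeli} N.~Israeli, V.~Shaferman, and O.~Golan, ``Flyby distance pursuit for guarding a target with an inferior guard,'' arXiv:2606.13012, 2026.

\bibitem{otte} M.~Otte and R.~Gro{\ss}, ``Multi-defender single-attacker perimeter defense game on a cylinder: Special case in which the attacker starts at the boundary,'' arXiv:2602.11977, 2026.

\bibitem{washburn} A.~R. Washburn, ``Barrier games,'' Naval Postgraduate School, Tech. Rep. NPS-OR-09-001, 2009.

\bibitem{schneider} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd~ed. Cambridge University Press, 2014.

\bibitem{abel} Z.~Abel, H.~Akitaya, E.~D. Demaine, M.~L. Demaine, A.~Hesterberg, J.~S. Ku, and J.~Lynch, ``Escaping a polygon,'' arXiv:2007.08965, 2020.

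\bibitem{bental} A.~Ben-Tal and A.~Nemirovski, \emph{Lectures on Modern Convex Optimization}. Philadelphia: SIAM, 2001.

\bibitem{lang} U.~Lang and V.~Schroeder, ``Kirszbraun's theorem and metric spaces of bounded curvature,'' \emph{Geom. Funct. Anal.}, vol.~7, pp.~535--560, 1997.

\end{thebibliography}

\end{document}
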